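# The Gradient Cost of Exact Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Markov chain of exact Hamiltonian Monte Carlo can be simulated without discretization error from finitely many gradient evaluations, and we determine up to a logarithm how many are needed. Suppose that the potential has bounded derivatives of orders two to four and that the duration is short. Then one transition from a typical point costs $O(d^{2/3}\log d)$ evaluations in expectation, and every exact algorithm needs $\Omega(d^{2/3})$, even for well-conditioned strongly logconcave targets. With bounded derivatives up to order $k\ge4$, the optimal exponent is $k/(2k-2)$. The algorithm is a rejection sampler built on a randomized integrator, a martingale expansion of its Jacobian determinant, and the ballot theorem.

## 1. Introduction

A recurring difficulty in Markov chain Monte Carlo is that the chain one can analyze is not the chain one can run. Convergence is proved for an idealized process, and a second argument controls the effect of discretizing it. The second argument often dictates both the hypotheses and the final complexity.

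Hamiltonian Monte Carlo (HMC) [15] is a standard example. A transition of *exact* HMC draws a Gaussian velocity and follows the Hamiltonian flow for a time $T$. The chain is reversible for the target and never rejects. It contracts at dimension-free rates for strongly logconcave targets [21, 13] and for a class of non-logconcave ones [5], and it converges in relative entropy under a log-Sobolev inequality [22]. Since the flow is rarely available in closed form, implementations substitute a numerical integrator. They either tolerate a bias (unadjusted HMC) or add a Metropolis step, and in both cases the chain changes.

Bou-Rabee and Eberle [4] compared exact and unadjusted HMC by a one-shot coupling. It rests on the observation that the endpoint of a Verlet trajectory is also the endpoint of an *exact* trajectory with a slightly different initial velocity. Under bounds on the derivatives of orders two to four, they showed that the two kernels at a typical point are within total variation (TV) distance $O(d^{3/2}h^2)$, where $h$ is the step size. Thus $O(d^{3/4}\varepsilon^{-1/2})$ gradient evaluations reproduce an exact transition up to an error $\varepsilon$. This comparison has since been extended to relative entropy and Rényi divergences [7].

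Their observation suggests a question. A numerical integrator already produces exact endpoints, only with the wrong weights. Can the weights be corrected, so that exact HMC itself is run, and what does this cost? This paper gives (i) an algorithm that samples the exact HMC kernel using only gradient evaluations, and (ii) a lower bound, for all algorithms, that matches its cost up to a logarithm. To our knowledge, neither an exact algorithm for general potentials nor a lower bound was known.

The main obstacle is that rejection sampling needs a bound on the likelihood ratio at every point, whereas the overlap estimate of [4] holds on average, by Gaussian integration by parts. We obtain a pointwise bound by randomizing the times at which the force is evaluated. Let $p$ be the endpoint density of the resulting $M$-step integrator, given these times, and let $\pi$ be the exact transition density. We show that at each fixed endpoint $z$,
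$$
\log\frac{p(z)}{\pi(z)}=w_1+\dots+w_M+O(1),
$$
where the $w_j$ are bounded martingale differences in the random times. The sum need not be bounded. However, $(1+w)e^{-w}\le1$, so for a small constant $c_0$,
$$
\alpha=c_0\,\frac{\pi(z)}{p(z)}\prod_{j=1}^M(1+w_j)\qquad\text{satisfies}\qquad 0\le\alpha\le1,\qquad E[p(z)\alpha]=c_0\,\pi(z).
$$
Accepting with probability $\alpha$ therefore gives an exact sample. The remaining work is to make this decision with $O(M\log M)$ gradient evaluations, although $\alpha$ involves Jacobian determinants along trajectories that cannot be computed exactly.

Our work is related to the exact simulation of diffusions, developed by Beskos and Roberts [1], extended to general multivariate diffusions in [3, 2], and applied to logconcave sampling in [11]. Closest in spirit is the sampler of Chen, Chewi, Lu and Zhang [10], which uses the rejection scheme of [9] to remove the random errors of a Picard discretization of HMC for a smoothed target. These methods rely on Gaussian noise injected along the trajectory. In exact HMC, all randomness is in the initial velocity, and the transition density contains the Jacobian determinant of the flow.

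Several of our tools are classical. The determinant identity is a version of the Gelfand–Yaglom formula [17]. Unbiased quadrature rules that are exact on polynomials appear in [18], and randomized time integration was applied to HMC in [6]. Randomly truncated series for log-determinants are used, for instance, in [12]. The coin constructions are Bernoulli factories [19] and use the retrospective comparisons of [14, 20]. The lower bound hides bumps in the potential, as is customary in information-based complexity; see [8] for a lower bound on strong approximation of kinetic Langevin dynamics.

The results can be summarized as follows. If the derivatives of orders $2,\dots,k$ are bounded, where $k\ge4$, then the optimal expected number of gradient evaluations for one exact transition from a typical point lies between
$$
c\,d^{\,k/(2k-2)}\qquad\text{and}\qquad C\,d^{\,k/(2k-2)}\log d .
$$
The exponent has a geometric explanation. A trajectory has length of order $\sqrt d$. A bump of radius $\ell$ can change the Hessian by $\ell^{k-2}$ in $d-1$ directions for a time $\ell/\sqrt d$, and hence the log-density of the endpoint by $\sqrt d\,\ell^{k-1}$. An exact algorithm must therefore inspect the trajectory at spacing $\ell\asymp d^{-1/(2k-2)}$, and we show that this essentially suffices. Section 2 states the results, and the remaining sections contain the proofs.

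## 2. Main Results

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear form, $\mathbf H=D^2U$ for the Hessian of the potential $U$, and $\varphi$ for the density of $\mathcal N(0,I_d)$. For a signed measure $m$, $|m|$ is its variation and $\|m\|$ is the total mass of $|m|$. A *$y$-coin* is a random experiment that shows heads with probability $y$.

### 2.2 Short Overview of Exact Hamiltonian Monte Carlo

Fix a duration $T>0$. Let $q_t(x,v)$ solve $\ddot q_t=-\nabla U(q_t)$ with $q_0=x$ and $\dot q_0=v$.

**Definition 1 (exact HMC).** Exact HMC is the Markov chain on $\mathbb R^d$ with kernel $\pi(x,\cdot)=\operatorname{Law}(q_T(x,\xi))$, where $\xi\sim\mathcal N(0,I_d)$.

If $e^{-U}$ is integrable, then the target $\mu\propto e^{-U}$ is invariant for $\pi$.

**Definition 2 (cost).** An *algorithm* is a measurable randomized procedure that accesses $U$ only by evaluating $\nabla U$ at adaptively chosen points, and that stops almost surely. Its *cost* is the number of evaluations. Real arithmetic and sampling from explicitly given distributions are exact and are not counted.

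### 2.3 Assumptions

Fix an integer $k\ge2$ and a constant $\Lambda>0$, both known to the algorithm, and set
$$
\gamma=\frac{k}{2k-2}.
$$

**Assumption 3.** The function $U\in C^k(\mathbb R^d)$ satisfies:

* (A1) $T^2\sup\|D^2U\|\le1/6$.
* (A2) $T^i\sup\|D^iU\|\le\Lambda$ for $3\le i\le k$.

For $k=4$, these are the smoothness assumptions of [4] together with its duration constraint at $h=0$, and $\gamma=2/3$. No convexity is assumed.

### 2.4 Cost bounds for exact HMC

**Theorem 4 (Upper bound).** Let $k\ge4$. There is an algorithm that, for every $U$ satisfying Assumption 3 and every $x\in\mathbb R^d$, returns a sample with law exactly $\pi(x,\cdot)$. Its expected cost is at most
$$
C\,d_x^{\,\gamma}\log d_x,\qquad d_x:=2+d+T^2|\nabla U(x)|^2,
$$
where $C$ depends only on $k$ and $\Lambda$.

*Proof.* Rescale as at the start of Section 3 and apply Lemma 11 below. ∎

We will twice use the following elementary bound, valid for $\gamma\le2/3$:
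$$
t^\gamma\log t\le C(1+t/b)\,b^\gamma\log b\qquad(t,b\ge3).\tag{1}
$$

**Corollary 5.** In the setting of Theorem 4, suppose that $U\ge0$. The first $n$ steps of exact HMC from $x$ can be simulated exactly at expected cost at most $Cn\,b^\gamma\log b$, where $b=2+nd+U(x)$.

*Proof.* Let $(X_i)$ be the chain. Conservation of energy gives $EU(X_i)\le U(x)+id/2$. Moreover, (A1) and $U\ge0$ give $T^2|\nabla U|^2\le U/3$. Hence $Ed_{X_i}\le b$ for $i<n$. Apply Theorem 4 and (1). ∎

For the converse, let $\mathcal U^+$ be the set of potentials that satisfy Assumption 3, have $T^2\mathbf H\ge I_d/24$, and attain their minimum $0$ at the origin. It contains $U_0(y)=|y|^2/(24T^2)$.

**Theorem 6 (Lower bound).** Let $k\ge2$ and $B\ge1$. There are $c>0$ and $d_0$, depending only on $k,\Lambda,B$, such that the following holds for $d\ge d_0$ and $|x|\le6T\sqrt d$. Suppose that for every $U\in\mathcal U^+$, the output law of an algorithm is at most $B\,\pi(x,\cdot)$. Then its expected cost on $U_0$ is at least $c\,d^{\,\gamma}$. This remains true if each evaluation also returns $U$ and its derivatives up to order $k$.

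*Proof.* Rescale and apply Lemma 22 below. ∎

Exact algorithms correspond to $B=1$. The condition on $x$ covers the mode and the typical points of the Gaussian target, which have norm about $T\sqrt{12d}$.

**Remark 7 (Scope).** For $k=2$ and $k=3$, Theorem 6 gives the lower bounds $d$ and $d^{3/4}$, and we do not claim matching algorithms. The lower bound concerns multiplicative accuracy and does not apply to approximation in TV distance. The constants in Theorem 4 have not been optimized for practical use.

### 2.5 Example: Asymptotically Strongly Logconcave Target

Let $k=4$. Suppose that $U$ has its minimum $0$ at the origin, and that
$$
(x-y)\cdot(\nabla U(x)-\nabla U(y))\ge K|x-y|^2\qquad\text{for }|x-y|\ge\mathcal R,
$$
where $K>0$. Let $K$, $\mathcal R$ and the derivative bounds be independent of $d$. For a sufficiently small $T$ independent of $d$, the $L^1$-Wasserstein distance satisfies
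$$
W^1(\delta_0\pi^n,\mu)\le K_1e^{-cn}W^1(\delta_0,\mu)
$$
with dimension-free $K_1,c>0$; see [5] and [4, Section 2.5.1]. With $L_H=\sup\|D^3U\|$, the case $h=0$ of [4, Lemma 17] gives
$$
\mathrm{TV}(\delta_0\pi^{n+1},\mu)\le\tfrac32\,(T^{-2}+27dL_H^2T^4)^{1/2}\,W^1(\delta_0\pi^n,\mu).
$$
By Corollary 5, exact HMC therefore reaches TV accuracy $\varepsilon$ at expected cost $O(d^{2/3}\log^{8/3}(d/\varepsilon))$. The bound in [4] for unadjusted HMC is $O(d^{3/4}\varepsilon^{-1/2}\log(d/\varepsilon))$.

This is not the cheapest way to approximate $\mu$. For example, the sampler of [10] needs only $d^{1/5}\operatorname{polylog}(d/\varepsilon)$ evaluations on $\mathcal U^+$. By Theorem 6, a single exact HMC transition is thus polynomially more expensive than a highly accurate sample from the target.

## 3. Key ingredients of the proofs

Replace $U$ by $U(x+T\,\cdot)$ and $q_t$ by $(q_{Tt}-x)/T$. We may then assume
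$$
T=1,\qquad x=0,\qquad\|\mathbf H\|\le1/6,\qquad\|D^iU\|\le\Lambda\quad(3\le i\le k).
$$
Put $g=|\nabla U(0)|$, so that $d_x=2+d+g^2$. In Sections 3–5 we assume $k\ge4$, except that Lemma 8 needs only $k\ge2$. The letter $C$ denotes constants that can be computed from $k$ and $\Lambda$.

### 3.1 Integrators as Signed Measures

Let $\Delta=\{p=(s,u):0\le s\le u\le1\}$. A *scheme* is a signed Borel measure $m$ on $\Delta$ with $\|m\|\le6$. It defines the initial value problem
$$
q_t=tv-\int(t-u)^+\,\nabla U(q_s)\,m(dp).\tag{2}
$$
Thus the force is evaluated at time $s$ and applied at time $u$. The exact flow corresponds to the measure $\lambda$ given by $\int f\,d\lambda=\int_0^1f(t,t)\,dt$. If $s$ takes finitely many values under $|m|$, then (2) is an explicit recursion, and one gradient evaluation per value determines the whole path.

We mostly fix the endpoint instead of the velocity. The Green function $G(t,u)=t(1-u)-(t-u)^+$ takes values in $[0,1/4]$ and is 1-Lipschitz in each variable. For $z\in\mathbb R^d$, define $q^m$ and $V_m=V_m(z)$ by
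$$
q^m_t=tz+\int G(t,u)\nabla U(q^m_s)\,m(dp),\qquad V_m=z+\int(1-u)\nabla U(q^m_s)\,m(dp).\tag{3}
$$
For $p_i=(s_i,u_i)$, set
$$
\Gamma_n(p_1,\dots,p_n)=G(s_1,u_2)G(s_2,u_3)\cdots G(s_n,u_1).
$$
When the path $q$ is understood, we write $\mathbf H_s=\mathbf H(q_s)$.

**Lemma 8.** Equations (2) and (3) have unique continuous solutions. The map $z\mapsto V_m(z)$ is the inverse of the endpoint map $v\mapsto q_1$ of (2), and
$$
\sup_t|\nabla U(q^m_t)|\le\tfrac43\big(g+\tfrac16|z|\big),\qquad|V_m|\le\tfrac73|z|+8g,\qquad|z|\le e\,(|V_m|+6g).\tag{4}
$$
If $v\sim\mathcal N(0,I_d)$, then $q_1$ has density $\pi_m(z)=\varphi(V_m)\,e^{J(m)}$, where, along $q^m$,
$$
J(m)=\sum_{n\ge1}\frac1n\int\Gamma_n(p_1,\dots,p_n)\operatorname{tr}(\mathbf H_{s_1}\cdots\mathbf H_{s_n})\,dm^{\otimes n}.\tag{5}
$$

*Proof.* The fixed point map in (3) contracts the supremum norm by a factor $1/4$. This gives existence, uniqueness and the first two bounds in (4). In (2), only times $s<t$ contribute. So the $n$-th iterate of its fixed point map has Lipschitz constant at most
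$$
6^{-n}|m|^{\otimes n}\{s_1>\dots>s_n\}\le1/n!.
$$
This gives existence, uniqueness and $\sup|q_t|\le e(|v|+6g)$. By the definition of $G$, a path solves (2) and ends at $z$ if and only if it equals $q^m$ and $v=V_m(z)$.

By the implicit function theorem, $V_m$ is $C^1$, and
$$
DV_m=I_d+\int(1-u)\mathbf H_sY_s\,m(dp),\qquad\text{where}\quad Y_t=tI_d+\int G(t,u)\mathbf H_sY_s\,m(dp).
$$
It remains to show that $\det DV_m=e^{J(m)}$. Freeze the continuous function $t\mapsto\mathbf H_t$. Then both $DV_m$ and $J(m)$ are uniformly convergent series of integrals of continuous functions against $m^{\otimes n}$. By approximation, it suffices to treat a finite sum $m=\sum_ia_i\delta_{(s_i,u_i)}$.

Let $A$ be the block matrix with entries $G(s_i,u_j)a_j\mathbf H_{s_j}$. Let $P$ be the block column $(s_iI_d)_i$ and $Q$ the block row $((1-u_j)a_j\mathbf H_{s_j})_j$. Then
$$
\det DV_m=\det\big(I_d+Q(I-A)^{-1}P\big)=\frac{\det(I-A+PQ)}{\det(I-A)}.
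$$
The blocks of $PQ-A$ are $(s_i-u_j)^+a_j\mathbf H_{s_j}$. They vanish unless $s_i>s_j$, so the numerator is $1$. Finally, $A$ has spectral radius at most $1/4$, and $-\log\det(I-A)=\sum_n\operatorname{tr}(A^n)/n=J(m)$. ∎

In particular, $\pi_\lambda$ is the density of $\pi(0,\cdot)$.

### 3.2 A Randomized Integrator

For a closed interval $I\subset[0,1]$, let $\lambda_I$ be the restriction of $\lambda$ to $I^2$. A *defect* on $I$ is a signed measure $\nu$ on $\Delta\cap I^2$ with $\|\nu\|\le12|I|$ such that
$$
\int f(u)\,\nu(dp)=0\qquad\text{and}\qquad\int P(s)\,\nu(dp)=0\tag{6}
$$
for all bounded measurable $f$ and all polynomials $P$ of degree at most $k-2$. A *rule* on $I$ is a signed measure $\beta$ such that $\|\beta\|\le6|I|$ and $\beta-\lambda_I$ is a defect on $I$. The rules on $I$ form a convex set containing $\lambda_I$, and the difference of two rules is a defect.

**Lemma 9.** On every interval $I$ there is an explicit random rule $\beta$ with $E\beta=\lambda_I$, under which $s$ takes at most $C$ values.

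*Proof.* By an affine change of time, it suffices to treat $I=[0,1]$. Let $P_0,\dots,P_{k-2}$ be the Lagrange polynomials for the nodes $t_i=i/(k-2)$. Fix an integer $N\ge\sum_i\sup_{[0,1]}|P_i'|$. With $\tau$ uniform on $[0,1]$, put
$$
\omega_0=\frac1N\sum_{j=0}^{N-1}\delta_{(j+\tau)/N},\qquad\omega=\omega_0+\sum_i\Big(\int_0^1P_i\,dt-\int P_i\,d\omega_0\Big)\delta_{t_i}.
$$
The mean of $\omega$ is Lebesgue measure, $\omega$ integrates polynomials of degree at most $k-2$ exactly, and $\|\omega\|\le2$. Define
$$
\int f\,d\beta=\int_0^1f(0,u)\,du+\int\big(f(u,u)-f(0,u)\big)\,\omega(du).
$$
Then $\|\beta\|\le5$, $E\beta=\lambda$, and $\beta-\lambda$ satisfies (6). ∎

In words, the force at the left endpoint acts continuously, and the change in the force is delivered by finitely many kicks.

Now fix an integer $r\ge2$, and let
$$
\rho=r^{k-1},\qquad M=r^k,\qquad h=1/M,\qquad\kappa=d/\rho^2.
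$$
We work under the conditions
$$
|z|\le\rho,\qquad g\le\rho/4,\qquad\kappa\le1.\tag{7}
$$
The intervals $I_j=[(j-1)h,jh]$ are called *cells*. A *grid scheme* is a sum of rules, one on each cell. Let $\beta_1,\dots,\beta_M$ be independent random rules on the cells, as in Lemma 9. Put
$$
\nu_j=\beta_j-\lambda_{I_j},\qquad m_j=\lambda+\nu_1+\dots+\nu_j.
$$
These grid schemes interpolate between the exact flow $m_0=\lambda$ and the explicit integrator $m_M=\sum_j\beta_j$. At the fixed endpoint $z$, define
$$
w_j=\frac{d}{d\theta}\Big|_{\theta=0+}J(m_{j-1}+\theta\nu_j),\qquad R=J(m_M)-J(\lambda)-\sum_{j=1}^Mw_j.\tag{8}
$$

### 3.3 Exact Transitions by Rejection

The following lemma is proved in Sections 4 and 5.

**Lemma 10.** There are $\kappa_0,c_0\in(0,1]$, depending only on $k$ and $\Lambda$, such that the following holds under (7) when $\kappa\le\kappa_0$.

(a) For fixed $z$, $w_j$ is a function of $\beta_1,\dots,\beta_j$ with $|w_j|\le1/4$ and $E[w_j\mid\beta_1,\dots,\beta_{j-1}]=0$.

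(b) For every realization of the rules,
$$
\alpha:=c_0\,\frac{\pi_\lambda(z)}{\pi_{m_M}(z)}\prod_{j=1}^M(1+w_j)\in[0,1].
$$
Given the rules, $V_{m_M}$ and the path $q^{m_M}$, an $\alpha$-coin can be flipped at expected cost at most $CM\log M$.

Since $z$ is unbounded, we let $r$ depend on its size. Let $r_0\ge2$ be the least integer with $r_0^{k-1}\ge\max(\sqrt{d/\kappa_0},4g)$. Put $r_i=2^ir_0$ and $\rho_i=r_i^{k-1}$, and define the level of a vector by
$$
\iota(y)=\min\{i\ge0:|y|\le\rho_i\}.
$$

**Algorithm.** Repeat the following trial independently until it returns a point.

1. Draw $\xi\sim\mathcal N(0,I_d)$. Draw $i$ uniformly from $\{\iota(\xi)-1,\iota(\xi),\iota(\xi)+1\}$. Reject if $i<0$.
2. With $r=r_i$, draw $\beta_1,\dots,\beta_M$. Solve (2) for $m=m_M$ and $v=\xi$, and put $z=q_1$. Reject if $\iota(z)\ne i$.
3. Flip an $\alpha$-coin. Return $z$ on heads, and reject on tails.

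**Lemma 11.** Each trial succeeds with probability $c_0/3$. The output has density $\pi_\lambda$, and the expected total cost is at most $Cd_x^\gamma\log d_x$.

*Proof.* Since $g\le\rho_0/4$ and $\rho_{i+1}\ge8\rho_i$, the bounds (4) give $|\iota(V_m(z))-\iota(z)|\le1$ for every scheme and every $z$. So whatever the rules are, the level $i=\iota(z)$ is chosen with probability $1/3$ when $\xi=V_{m_M}(z)$. For this level, Lemma 10 applies. By Lemmas 8 and 10, a trial returns $z$ with density
$$
\frac13E[\pi_{m_M}(z)\,\alpha]=\frac{c_0}3\,\pi_\lambda(z)\,E\prod_{j=1}^M(1+w_j)=\frac{c_0}3\,\pi_\lambda(z).
$$
This proves the first two claims.

Given $\xi$ and $i$, the expected cost of a trial is at most $CM\log M$. Here $M=\rho_i^{2\gamma}$ and $\rho_i^2\le C(d_x+|\xi|^2)$. Averaging with (1) and applying Wald's identity gives the cost bound. ∎

## 4. A priori estimates

In this section and the next, $z$ and $r$ are fixed and satisfy (7). We repeatedly use the identities
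$$
\rho h=r^{-1},\qquad(\rho h)^{k-1}=\rho^{-1},\qquad\rho h^2=\rho^{-1}r^{-2},\qquad dh=\kappa\,r^{k-2}.\tag{9}
$$
For a Lipschitz path $\zeta$ and an integer $l\ge0$, put
$$
\|\zeta\|_*=\|\zeta\|_\infty+r^{-3}\operatorname{Lip}(\zeta),\qquad\epsilon_l=\rho^{-1}\big(8^{-l}+r^{-2}4^{-l}\big).
$$

### 4.1 Discretization error bounds

Let $m$ be any scheme and $q=q^m$. By (4), $|\nabla U(q_t)|\le\rho$ and $|V_m|\le8\rho$. For almost every $t$,
$$
\dot q_t=V_m-\int1_{u<t}\,\nabla U(q_s)\,m(dp).
$$
Write $|m|(I)$ for the $|m|$-mass of the set where $u$ lies in the interior of $I$. Let $\bar q$ be the affine function that agrees with $q$ at the endpoints of $I$. The formula for $\dot q$ gives
$$
\operatorname{Lip}(q)\le14\rho,\qquad\sup_I|q-\bar q|\le\rho\,|I|\,|m|(I).\tag{10}
$$

**Lemma 12.** Let $\nu$ be a defect on an interval $I$ of length $\eta$, and let $K:I\to[-1,1]$ be measurable. Then
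$$
\Big|\int K(u)\nabla U(q_s)\,d\nu\Big|\le C\rho\eta^2.\tag{11}
$$
If $K$ is 1-Lipschitz, the left side is at most
$$
C\eta\,\big((\rho\eta)^{k-1}+\rho\eta^2+\rho\eta\,|m|(I)\big).\tag{12}
$$

*Proof.* Let $a=\min I$. By the first identity in (6), we may subtract $\nabla U(q_a)$ from $\nabla U(q_s)$. Then (10) gives (11).

For (12), write $K=K(a)+(K-K(a))$. By (11), the second part contributes at most $C\rho\eta^3$. In the first part, replace $q$ by $\bar q$ using (10). Then subtract the Taylor polynomial of degree $k-2$ of $s\mapsto\nabla U(\bar q_s)$. By (6) this polynomial integrates to zero, and the remainder is at most $C(\rho\eta)^{k-1}$. ∎

**Lemma 13.** Let $m$ and $m'$ be schemes.

(a) If $m'-m$ is a sum of defects, one on each interval of the uniform partition with mesh $2^{-l}h$, then $\|q^{m'}-q^m\|_*+|V_{m'}-V_m|\le C\epsilon_l$.

(b) If $m$ is a grid scheme and $m'-m$ is a defect on one cell, then $\|q^{m'}-q^m\|_*\le Chr^{-3}$.

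*Proof.* Put $\zeta=q^{m'}-q^m$ and $f_t=\int G(t,u)\nabla U(q^m_s)\,d(m'-m)$. By (3),
$$
\zeta_t=f_t+\int G(t,u)\big(\nabla U(q_s^{m'})-\nabla U(q_s^m)\big)\,dm'.
$$
Hence $\|\zeta\|_\infty\le\frac43\|f\|_\infty$ and $\operatorname{Lip}(\zeta)\le\operatorname{Lip}(f)+\|\zeta\|_\infty$. Similarly,
$$
|V_{m'}-V_m|\le\|\zeta\|_\infty+\Big|\int(1-u)\nabla U(q^m_s)\,d(m'-m)\Big|.
$$

For (a), sum (12) over the partition, with $\eta=2^{-l}h$. This bounds both $\|f\|_\infty$ and the last integral by
$$
C\big((\rho\eta)^{k-1}+\rho\eta^2\big)\le C\epsilon_l.
$$
The derivative $\dot f_t$ has the kernel $1-u-1_{u<t}$. For almost every $t$, this kernel is 1-Lipschitz on all intervals of the partition but one. Using (11) on that interval and (12) on the others gives $\operatorname{Lip}(f)\le C\epsilon_l$.

For (b), note that $|m|(I_j)\le6h$. Thus (12) gives $\|f\|_\infty\le Ch/\rho$, and (11) gives $\operatorname{Lip}(f)\le Ch/r$. The claim follows since $\rho\ge r^3$. ∎

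**Lemma 14.** Let $m=m_{j-1}+\theta\nu_j$ with $\theta\in[0,1]$. For every $l\ge0$, one can compute a path $\hat q$ and a vector $\hat V$ with
$$
\|\hat q-q^m\|_*+|\hat V-V_m|\le C\epsilon_l
$$
at cost at most $C2^l(l+1)M\log M$.

*Proof.* On each cell, $m$ is a convex combination of $\beta_i$ and $\lambda_{I_i}$. Split the cell into $2^l$ equal intervals. Replace $\lambda_{I_i}$ by the sum over these intervals of the rules of Lemma 9 with $\tau=0$. Lemma 13(a) applies to the resulting scheme $m'$, under which $s$ takes at most $C2^lM$ values.

Solve (3) for $m'$ by fixed point iteration from the path $tz$. After $n$ iterations the uniform error is at most $C\rho4^{-n}$. One more iteration gives the same bound for the Lipschitz constant of the error and for the error in $V_{m'}$. It suffices to take $n\le C(l+\log M)$. ∎

### 4.2 A priori estimates for the log-determinant

Let $q$ be a path, $\nu$ a defect on a cell, and $\mathbf p=(p_1,\dots,p_n)\in\Delta^n$ with $n\ge0$. For $n\ge1$, define the vectors
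$$
y_n=\int G(s_n,u_0)\nabla U(q_{s_0})\,\nu(dp_0),\qquad y_i=G(s_i,u_{i+1})\mathbf H_{s_{i+1}}y_{i+1}\quad(1\le i<n).
$$
Define the matrix
$$
\begin{aligned}
F_n(q,\nu;\mathbf p)={}&\int\Gamma_{n+1}(p_0,\dots,p_n)\,\mathbf H_{s_0}\cdots\mathbf H_{s_n}\,\nu(dp_0)\\
&+\sum_{i=1}^n\Gamma_i(p_1,\dots,p_i)\,\mathbf H_{s_1}\cdots\mathbf H_{s_{i-1}}\,D\mathbf H(q_{s_i})[y_i].
\end{aligned}
$$
Note that $F_n$ is linear in $\nu$.

**Lemma 15.** (a) For $m^\theta=m_{j-1}+\theta\nu_j$ and $\theta\in[0,1]$,
$$
\frac d{d\theta}J(m^\theta)=\sum_{n\ge0}\int\operatorname{tr}F_n(q^{m^\theta},\nu_j;\mathbf p)\,(m^\theta)^{\otimes n}(d\mathbf p).\tag{13}
$$

(b) Let $q=q^m$ for a grid scheme $m$, and let $\zeta$ be any Lipschitz path. Then
$$
\begin{aligned}
d\,\|F_n(q,\nu;\mathbf p)\|&\le C\kappa\,(n+1)\,24^{-n},\\
d\,\|F_n(q+\zeta,\nu;\mathbf p)-F_n(q,\nu;\mathbf p)\|&\le C\kappa\,(n+1)^2\,24^{-n}\,r\|\zeta\|_*.
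\end{aligned}
$$

*Proof.* (a) By the implicit function theorem, $q=q^{m^\theta}$ is $C^1$ in $\theta$. Its derivative $q'$ solves
$$
q'_t=\int G(t,u)\nabla U(q_s)\,d\nu_j+\int G(t,u)\mathbf H_s\,q'_s\,dm^\theta.
$$
Differentiate (5) term by term, which is permitted because all series converge geometrically. Cyclic symmetry cancels the factor $1/n$. Differentiating the measure gives the first line of $F_n$. Differentiating the Hessians and inserting the Neumann series for $q'$ gives the second line.

(b) Let $a$ be the left endpoint of the cell. Let $K(s,u)$ be bounded by $1$ and 1-Lipschitz in each variable. Let $1\le i\le k-2$, and let $\Theta$ be a vector- or matrix-valued function on $\mathbb R^d$ such that $\Theta$, $D\Theta$ and $D^i\Theta$ are bounded by $b$. Then
$$
\Big\|\int K(s,u)\Theta(q_s)\,d\nu\Big\|\le Cbh\big(h+\rho h^2+(\rho h)^i\big)\le Cbh\,r^{-i}.\tag{14}
$$
The three terms come from replacing $K$ by $K(a,a)$, replacing $q$ by $\bar q$, and subtracting the Taylor polynomial of degree $i-1$ of $\Theta(\bar q_s)$.

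Each of the $n+1$ summands of $F_n$ contains exactly one integral against $\nu$. It is either $y_n$ or
$$
S=\int K(s,u)\,\mathbf H(q_s)\,d\nu,
$$
where $K(s,u)=G(s,u_1)G(s_n,u)$ if $n\ge1$, and $K=G$ if $n=0$. The norms of the other factors have product at most $C24^{-n}$. By (12), $|y_n|\le Ch/\rho$. By (14) with $i=k-2$, $\|S\|\le Chr^{2-k}$. The first bound now follows from (9).

Next, let $\Psi$ be $\mathbf H$ or $\nabla U$, and put $\Theta=\Psi(\cdot+\zeta_a)-\Psi$. On the cell, $\Psi(q_s+\zeta_s)-\Psi(q_s)$ differs from $\Theta(q_s)$ by at most $Ch\operatorname{Lip}(\zeta)$. Apply (14) with $i=k-3$ and $b=C\|\zeta\|_\infty$. This shows that replacing $q$ by $q+\zeta$ changes $S$ and $y_n$ by at most
$$
Ch\big(r^{3-k}\|\zeta\|_\infty+h\operatorname{Lip}(\zeta)\big)=Ch\,r^{3-k}\|\zeta\|_*.
$$
Every other factor $\mathbf H$ or $D\mathbf H$ changes by at most $C\|\zeta\|_\infty$. Replace the factors one at a time, taking the $\nu$-integral last, and use (9). This gives the second bound. ∎

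We estimate series such as (13) by sampling one term. Fix a cell $I_j$ and explicit signed measures $\sigma_n$ on $\Delta^n$ with $\|\sigma_n\|\le2(n+1)6^n$. A *probe* for $(\sigma_n)$ is generated as follows.

* Draw an order $n\ge0$ with probability $2^{-n-1}$.
* Draw $\mathbf p$ from $|\sigma_n|/\|\sigma_n\|$.
* Independently, draw a uniform index $i\in\{1,\dots,d\}$ and a fresh random rule $\beta'$ on $I_j$.

The value of the probe on a path $q$ is
$$
X(q)=2^{n+1}\|\sigma_n\|\,\frac{d\sigma_n}{d|\sigma_n|}(\mathbf p)\;d\,\big[F_n(q,\beta_j-\beta';\mathbf p)\big]_{ii},
$$
with $X=0$ if $\sigma_n=0$.

**Lemma 16.** Given $\beta_j$ and $q$, a probe has mean $\sum_n\int\operatorname{tr}F_n(q,\nu_j;\mathbf p)\,d\sigma_n$. For every grid scheme $m$ and Lipschitz path $\zeta$,
$$
|X(q^m)|\le C\kappa,\qquad|X(q^m+\zeta)-X(q^m)|\le C\kappa\,r\|\zeta\|_*.\tag{15}
$$
If $q$ is known, then $X(q)$ can be computed to any prescribed accuracy at cost at most $C(n+1)^2$.

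*Proof.* The mean follows from linearity in $\nu$ and $E\beta'=\lambda_{I_j}$. The bounds follow from Lemma 15(b), since $(n+1)^3\,2^n6^n24^{-n}$ is bounded.

Under $\beta_j-\beta'$, the time $s$ takes at most $C$ values, and the $u$-integrals involve only known functions. So applying $F_n$ to a basis vector requires at most $C(n+1)^2$ quantities of the form $\nabla U(y)$, $\mathbf H(y)v$ or $D\mathbf H(y)[v]v'$. The last two are approximated by first and second difference quotients of $\nabla U$, using two and four evaluations respectively. Since $\|D^3U\|,\|D^4U\|\le\Lambda$, their errors are at most known multiples of the increment. Decreasing the increment does not change the cost. ∎

## 5. Acceptance Coin Bounds

In this section the rules $\beta_1,\dots,\beta_M$ are also fixed. Unless stated otherwise, expectations refer to the additional randomness used to flip coins. By Lemma 8 and (8),
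$$
\alpha=\alpha_0\;e^{-1-R}\prod_{j=1}^M\psi(w_j),\tag{16}
$$
where
$$
\alpha_0=e\,c_0\Big(1-\frac1M\Big)^{-M}\frac{\varphi(V_\lambda)}{\varphi(V_{m_M})},\qquad\psi(w)=\Big(1-\frac1M\Big)(1+w)e^{-w}.
$$
We flip an independent coin for each factor.

### 5.1 Coins for $\alpha_0$ and $e^{-1-R}$

We recall two standard devices [14, 20, 1].

**Lemma 17.** Let $y\in[0,1]$.

(a) Suppose that for every $l\ge0$, a number $y_l$ with $|y_l-y|\le C8^{-l/2}$ can be computed at cost at most $A2^l(l+1)$. Then a $y$-coin can be flipped at expected cost at most $C'A$, where $C'$ depends only on $C$.

(b) For $t\ge0$, an $e^{-ty}$-coin can be obtained from a Poisson$(t)$ number of independent $y$-coins.

*Proof.* (a) Draw $\mathsf u$ uniformly from $[0,1]$. Compute $y_0,y_1,\dots$ until $|\mathsf u-y_l|>C8^{-l/2}$, which decides whether $\mathsf u<y$. Level $l+1$ is reached with probability at most $4C8^{-l/2}$, and $\sum_l(l+1)2^l8^{-l/2}<\infty$.

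(b) Report heads if none of the $y$-coins shows heads. ∎

**Lemma 18.** If $c_0$ and $\kappa$ are below suitable constants depending only on $k,\Lambda$, then $\alpha_0\le1$ and $|R|\le1$. Moreover, an $\alpha_0$-coin and an $e^{-1-R}$-coin can be flipped at expected cost at most $CM\log M$.

*Proof.* By Lemma 13(a), $|V_\lambda-V_{m_M}|\le C/\rho$. Both vectors have norm at most $8\rho$. Hence $\alpha_0\le Cc_0\le1$ for small $c_0$. Lemma 14 determines $\alpha_0$ up to an error $C\rho\epsilon_l\le C4^{-l}$, so Lemma 17(a) applies.

To estimate $R$, draw $j$ uniformly from $\{1,\dots,M\}$ and $\theta$ uniformly from $[0,1]$. Put $m=m_{j-1}$ and $m'=m+\theta\nu_j$. Let $X$ be a probe for $\sigma_n=(m')^{\otimes n}$. Let $X'$ be a probe for
$$
\sigma_n=M\big((m')^{\otimes n}-m^{\otimes n}\big),
$$
whose norm is at most $M\cdot12hn\,6^{n-1}=2n6^n$. By (8), (13) and Lemma 16,
$$
\hat R=M\big(X(q^{m'})-X(q^m)\big)+X'(q^m)
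$$
has mean $R$. By (15) and Lemma 13(b), its first term is at most $C\kappa r^{-2}$ in absolute value, and its second term is at most $C\kappa$. So $|\hat R|\le1$ for small $\kappa$.

Using the paths of Lemma 14, we can compute the second term up to an error $Cr\epsilon_l\le C4^{-l}$. We can compute the first term up to an error
$$
CMr\epsilon_l=C\big(r^28^{-l}+4^{-l}\big).
$$
This is at most $C8^{-l/2}$ when $r^2\le8^{l/2}$. When $r^2>8^{l/2}$, we approximate the first term by $0$ instead, again with error at most $C8^{-l/2}$.

The squared orders of the probes have bounded expectation. By Lemma 17(a), we can therefore flip a $\frac12(1+\hat R)$-coin at expected cost at most $CM\log M$. With a fresh $\hat R$ for each flip, this is a $\frac12(1+R)$-coin. Apply Lemma 17(b) with $t=2$. ∎

### 5.2 Coins for $\psi(w_j)$

There are $M$ remaining factors, so we cannot afford to recompute a trajectory for each. We arrange that expensive work is done only with probability comparable to the probability of rejection.

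Fix $j$ and write $w=w_j$. Take a probe for $\sigma_n=m_{j-1}^{\otimes n}$, and abbreviate $X=X(q^{m_{j-1}})$, so that $EX=w$. Let $\tilde X$ be the value of the same probe on the *known* path $q^{m_M}$, computed to accuracy $\frac12M^{-1/2}$. Computing $\tilde X$ has bounded expected cost. By (15) and Lemma 13(a),
$$
|X(q^{m_M})-X|\le C\kappa\,r^{2-k}\le C\kappa M^{-1/2},
$$
where the last step uses $k\ge4$. We now fix $c_0$ and $\kappa_0$ so that, for $\kappa\le\kappa_0$, Lemma 18 holds and
$$
|X|\le\tfrac14,\qquad|X-\tilde X|\le M^{-1/2}.\tag{17}
$$
Since $M\ge16$, also $|\tilde X|\le1/2$.

We use the ballot theorem [16, Chapter III] in the following form. If $t$ given signs $\pm1$ with sum $S$ are put in uniformly random order, then all $t$ partial sums are nonzero with probability $|S|/t$.

**Lemma 19.** A coin with heads probability $\bar b=\frac1M+(1-\frac1M)w^2$ can be flipped at expected cost at most $C(1+Mw^2)\log M$.

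*Proof.* Generate $M$ independent probes, with orders $n_i$ and values $X_i,\tilde X_i$, but evaluate each only when it is needed. Put
$$
\bar X=\frac1M\sum_iX_i,\qquad b=\bar X^2+\frac1{M^2}\sum_i(1-X_i^2).
$$
Define $\tilde b$ in the same way from the $\tilde X_i$. Then $Eb=\bar b$. By (17), $b\le1/2$, $b\le4\tilde b$ and $\tilde b\le4b$. Since $1-e^{-2b}\ge b$, the number $a=1-(1-\tilde b)^8$ satisfies
$$
\bar X^2+\frac3{4M}\le b\le a\le32b.\tag{18}
$$
Conditionally on the probes, we first flip an $a$-coin. Only if it shows heads do we flip a $(b/a)$-coin. Both show heads with probability $Eb=\bar b$.

*The $a$-coin.* It suffices to flip eight conditionally independent $\tilde b$-coins. For one of them, attach to the probes conditionally independent random signs with means $\tilde X_i$. Choose two independent uniform orderings of the indices. Reveal the two resulting walks of partial sums in parallel. Report tails as soon as either walk returns to zero, and heads if neither has returned by time $M$.

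By the ballot theorem, the heads probability given the signs is the square of their average. The heads probability given the probes is therefore $\tilde b$.

Let $S_t$ be the first walk. Given the signs, each walk survives the first $t$ steps with probability $E[|S_t|/t\mid\text{signs}]$, again by the ballot theorem. Unconditionally, the signs are i.i.d. with mean $E\tilde X$. By Jensen's inequality, both walks survive $t$ steps with probability at most
$$
E(S_t/t)^2\le(E\tilde X)^2+\frac1t\le2w^2+\frac3t\qquad(1\le t\le M).
$$
So the expected number of probes evaluated is at most $C(Mw^2+\log M)$. Whether a given probe is ever needed does not depend on its own randomness. The expected cost therefore satisfies the same bound.

*The $(b/a)$-coin.* Evaluate all the $\tilde X_i$, which determines $a$. By (15), a single path from Lemma 14 determines every $X_i$ up to an error $Cr\epsilon_l\le CM^{-1/2}4^{-l}$. By (18), it therefore determines $b$ up to an error
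$$
C4^{-l}\big(|\bar X|M^{-1/2}+M^{-1}\big)\le C4^{-l}a.
$$
Lemma 17(a) applies with $A=C\big(M\log M+\sum_i(n_i+1)^2\big)$. This stage is reached with conditional probability $a\le32b$, so its expected cost is at most $CE[bA]$.

For each $i$ we have $b\le2(\bar X-X_i/M)^2+C/M$. The right side is independent of $n_i$ and has mean at most $C(w^2+1/M)$. Hence $E[bA]\le C(w^2+1/M)M\log M$. ∎

**Lemma 20.** A $\psi(w)$-coin can be flipped at expected cost at most $C(1-\psi(w))M\log M$.

*Proof.* Let $\chi=\int_0^1te^{-tw}\,dt\in[1/4,1]$. Then $(1+w)e^{-w}=1-w^2\chi$, and
$$
1-\psi(w)=\chi\,\bar b+(1-\chi)\frac1M\ge\frac18\Big(w^2+\frac1M\Big).\tag{19}
$$
Flip a $\bar b$-coin and a $\frac1M$-coin. If they agree, take their common outcome. Otherwise flip a $\chi$-coin, and take the first outcome on heads and the second on tails. By (19), this is a $(1-\psi(w))$-coin, and we report its opposite.

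To flip a $\chi$-coin, draw $t\in[0,1]$ with density $2t$. Then require heads from both a $\frac12e^{t/2}$-coin and an $e^{-t(w+1/2)}$-coin. By Lemma 17(b), the latter needs on average at most one $(w+\frac12)$-coin. Such a coin is an $(X+\frac12)$-coin for a fresh probe. By Lemmas 14, 16 and 17(a), it has expected cost at most $CM\log M$.

The $\chi$-coin is needed with probability at most $\bar b+1/M$. Together with Lemma 19 and (19), this proves the claim. ∎

*Proof of Lemma 10.* By (13), $w_j$ is the integral against $\nu_j$ of a bounded function that depends only on $z,\beta_1,\dots,\beta_{j-1}$. When the rules are random, $E\nu_j=0$, so $w_j$ is a martingale difference. The bound $|w_j|\le1/4$ follows from (17). This proves (a).

Every factor in (16) lies in $[0,1]$. Flip the first two coins by Lemma 18. Then flip the $\psi(w_j)$-coins in order, stopping at the first tails. By Lemma 20, the latter have total expected cost at most
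$$
CM\log M\sum_{j=1}^M\big(1-\psi(w_j)\big)\prod_{i<j}\psi(w_i)\le CM\log M.
$$
This proves (b). ∎

## 6. Proof of the Lower Bound

Here $k\ge2$. After the rescaling of Section 3, $D^2U_0=I_d/12$ and $|\nabla U_0(0)|\le\sqrt d/2$. Let $y_*$ be the minimizer of $U_0$ in the new coordinates. All paths in this section are exact, that is, $m=\lambda$.

### 6.1 Defocusing by a small bump

Fix a smooth nonincreasing function $\vartheta$ on $[0,\infty)$ with $\vartheta'=-1$ on $[0,1/4]$ and $\vartheta=0$ on $[1,\infty)$. For constants $a_0,A>0$ and a centre $y\in\mathbb R^d$, put
$$
\ell=(A/\sqrt d)^{1/(k-1)},\qquad\phi_y=a_0\ell^k\,\vartheta\big(|\cdot-y|^2/\ell^2\big),\qquad U^y=U_0+\phi_y.
$$
We take $d$ large enough that $\ell\le1$. The bump is supported in the closed ball $\mathcal B_y$ of radius $\ell$ about $y$. By the chain rule, $\|D^i\phi_y\|\le Ca_0\ell^{k-i}$ for $1\le i\le k$, with $C$ independent of $d$. Its Hessian is the sum of $2a_0\ell^{k-2}\vartheta'I_d$ and a matrix of rank at most one.

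Choose $a_0\le1$, depending only on $k,\Lambda$, so that both summands have norm at most $1/48$ and (A2) holds. Then $U^y$ belongs to the rescaled class $\mathcal U^+$ whenever $y_*\notin\mathcal B_y$.

Let $\pi_0$ and $\pi^y$ be the transition densities from the origin for $U_0$ and $U^y$, and let
$$
Z=\{z:0.9\sqrt d\le|z|\le1.1\sqrt d\}.
$$
With $\omega^2=1/12$, the density $\pi_0$ is Gaussian with mean $-\omega^{-2}(1-\cos\omega)\nabla U_0(0)$ and covariance $\omega^{-2}\sin^2(\omega)\,I_d$. The mean has norm at most $\sqrt d/4$, and the variance of each coordinate lies in $[0.97,1]$. By Chebyshev's inequality, $\pi_0(Z)\to1$ as $d\to\infty$, uniformly in $x$.

**Lemma 21.** There is $A=A(k,\Lambda,B)$ such that the following holds for large $d$. Let $z\in Z$, and let $q$ be the path of $U_0$ from $0$ to $z$. If $|y-q_{t_0}|\le\ell/8$ for some $t_0\in[1/3,2/3]$, then
$$
\pi^y(z)\le\frac{\pi_0(z)}{4B}.
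$$

*Proof.* The constants $C$ in this proof do not depend on $A$. Let $q^y$ be the path of $U^y$ from $0$ to $z$. For either potential $U$, (3) and $\|\lambda\|=1$ bound the force along its path by
$$
\tfrac{24}{23}\big(|\nabla U(0)|+|z|/6\big)\le0.8\sqrt d
$$
for large $d$. Since $\int_0^1|\partial_tG(t,u)|\,du\le1/2$, the velocity stays within $0.4\sqrt d$ of $z$. Both paths therefore satisfy
$$
|\dot q_t|\le\tfrac32\sqrt d,\qquad\dot q_t\cdot z/|z|\ge\tfrac12\sqrt d.\tag{20}
$$
Thus $q^y$ spends time at most $4\ell/\sqrt d$ in $\mathcal B_y$, and $\int_0^1|\nabla\phi_y(q^y_t)|\,dt\le C\ell^k/\sqrt d$. Let $V$ and $V^y$ be the two initial velocities. Subtracting the equations (3) gives
$$
\|q^y-q\|_\infty+|V^y-V|\le C\ell^k/\sqrt d.\tag{21}
$$
By (20) and (21), $\varphi(V^y)\le C\varphi(V)$.

Next we compare the series (5), denoted $J$ and $J^y$. Along $q^y$, the Hessian is $\eta_tI_d$ plus a matrix of rank at most one, where
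$$
\eta_t=\tfrac1{12}+2a_0\ell^{k-2}\,\vartheta'\big(|q^y_t-y|^2/\ell^2\big)\in\big[0,\tfrac1{12}\big].
$$
Removing the rank-one parts one factor at a time changes the $n$-th trace by at most $n6^{-n}$. This changes $J^y$ by at most $1$. Since $\Gamma_n\ge0$, each resulting term is at most the corresponding term of $J$. Keeping only the difference of the first terms, we obtain
$$
J^y-J\le1-d\int_0^1t(1-t)\big(\tfrac1{12}-\eta_t\big)\,dt.
$$

For large $d$, (20) and (21) show that $|q^y_t-y|\le\ell/2$ whenever $|t-t_0|\le\ell/(6\sqrt d)$. At these times, $t(1-t)\ge1/6$ and $\frac1{12}-\eta_t=2a_0\ell^{k-2}$. Hence
$$
J^y-J\le1-\tfrac19a_0\sqrt d\,\ell^{k-1}=1-\tfrac19a_0A.
$$
By Lemma 8, $\pi^y(z)\le Ce^{-a_0A/9}\pi_0(z)$. Choose $A$ large. ∎

### 6.2 Counting evaluations

**Lemma 22.** For large $d$, an algorithm as in Theorem 6 has expected cost on $U_0$ at least
$$
\frac18\Big(\frac{\sqrt d}{24\,\ell}-1\Big),\qquad\text{where}\quad\frac{\sqrt d}{\ell}=A^{-1/(k-1)}\,d^{\,\gamma}.
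$$

*Proof.* Run the algorithm on $U_0$. Let $Y$ be its output, $f\le B\pi_0$ the density of $Y$, and $Q$ its cost. For $y\in\mathbb Q^d$ with $y_*\notin\mathcal B_y$, let $E_y$ be the event that no evaluation point lies in $\mathcal B_y$.

On $E_y$, the run on $U^y$ with the same internal randomness is identical, because the two potentials agree on the open complement of $\mathcal B_y$. The hypothesis for $U^y$ therefore gives
$$
P[E_y\mid Y=z]\,f(z)\le B\,\pi^y(z)\tag{22}
$$
for almost every $z$, simultaneously for these countably many $y$.

Let $Z'=\{z\in Z:f(z)\ge\pi_0(z)/2\}$. For large $d$,
$$
P[Y\in Z']\ge\tfrac12-B\,\pi_0(Z^c)\ge\tfrac14.
$$
Fix $z\in Z'$ for which (22) holds, and let $q$ be the path of $U_0$ from $0$ to $z$. Choose at least $\sqrt d/(24\ell)$ times in $[1/3,2/3]$ with spacing $8\ell/\sqrt d$. By (20), the corresponding points of $q$ are at least $4\ell$ apart. Pick a rational centre within $\ell/8$ of each. The resulting balls are disjoint. Discard the one containing $y_*$, if there is one.

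By Lemma 21 and (22), each remaining ball contains an evaluation point with conditional probability at least $1/2$, given $Y=z$. Since the balls are disjoint,
$$
E[Q\mid Y=z]\ge\frac12\Big(\frac{\sqrt d}{24\,\ell}-1\Big).
$$
Integrating over $Z'$ proves the claim. ∎
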